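# Rectangular Matrix Models and Toda Equations on Root Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cycle of $k\ge3$ rectangular matrices $A_i$, with a potential for each $A_iA_i^\dagger$, one for $A_1\cdots A_k$ and one for its adjoint. For logarithmic potentials whose orders $d_j$ obey $\sum_j(1-1/d_j)<2$, we prove that the all-genus free energy satisfies an explicit Toda system indexed by an ADE root system. This system determines it from the one-matrix free energies, and fails for all other orders. For rational weights obeying the same inequality, the all-genus free energy also satisfies an algebraic differential equation in the edge variable. Applications include a nine-term recursion for hard hexagons on tricolored triangulations of every genus.

## 1. Introduction

Matrix integrals count graphs drawn on surfaces [1], and integrals over rectangular matrices count colored ones. Di Francesco [2] showed that the free energy of one rectangular matrix in an arbitrary potential obeys a Toda recursion in the size of the matrix. This enumerates bicolored graphs with prescribed degrees in all genera at once. He deduced a recursion for vertex-tricolored triangulations, different from the earlier one of [3]. He also wrote a model for hard hexagons on these triangulations. It has three non-Gaussian potentials, and was left unsolved in [2,4].

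All-genus equations have since been found for several families of maps from the KP hierarchy [5,6,7]. Louf [8] used the Toda hierarchy to treat bipartite maps with prescribed degrees, and constellations. Bonzom [9] obtained ordinary differential equations for bipartite maps with bounded face degrees. Constellations with two sets of degree weights still give a Toda tau function, and are solved at fixed genus by topological recursion [10,11]. All these models have at most two sets of degree weights.

Here we extend the recursion of [2] to a model with $k+2$ sets of degree weights, up to three of which may be non-trivial. The single shift of the Toda equation becomes a sum over a root system. Type $A$ is the territory of the KP and Toda hierarchies. Types $D$ and $E$ give equations which we believe to be new.

The main step is an exact transformation of the matrix model into a gas with several species of particles. It combines a character expansion, as in [12], with a duality for characteristic polynomials of the kind surveyed in [13]. The tools we then apply are classical. Vertex operators for ADE eigenvalue models appear in [14,15], and the bilinear equation is that of Peterson–Kac [16] and Kac–Wakimoto [17]. The difference system of Sect. 5 follows an idea used for discrete orthogonal polynomials in [18]. The same inequality on the $d_j$ leads to ADE hierarchies in the Gromov–Witten theory of orbifold lines [19].

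Sect. 2 defines the model and states the two theorems. Sect. 3 reduces the model to a gas. Sect. 4 proves the Toda system, and Sect. 5 the differential equation. Sect. 6 recovers the recursions of [2,3] and gives further applications.

## 2. Combinatorics of the Cyclic Model

### 2.1. The matrix integral

Fix $k\ge3$ and read the colors $i$ modulo $k$. Let $A_i$ be independent complex Gaussian matrices of size $N_i\times N_{i+1}$, with entries of variance $t$. Put
$$M_i=A_iA_i^\dagger,\qquad M_+=qA_1\cdots A_k,\qquad M_-=A_k^\dagger\cdots A_1^\dagger .$$
With $j$ running over the $k+2$ *families* $1,\dots,k,+,-$, define the formal series
$$Z=\mathbb E\exp\Big(\sum_j\sum_{m\ge1}\frac{g_{j,m}}m\,{\rm Tr}\,M_j^m\Big),\qquad F=\log Z. \tag{2.1}$$

By Wick's theorem, $F$ counts connected vertex-colored maps on oriented surfaces, with inverse symmetry factors. An edge has weight $t$, and a vertex of color $i$ has weight $N_i$. The colors around a face form one of the words
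$$(i,i+1)^m,\qquad (1,\dots,k)^m,\qquad (k,\dots,1)^m,$$
with respective weights $g_{i,m}$, $q^mg_{+,m}$ and $g_{-,m}$. These maps are dual to the fatgraphs of [2].

The coefficients of $F$ are polynomials in the $N_i$, which may therefore be taken as indeterminates. The substitution $N_i=Nx_i$, $g\to Ng$, $t\to t/N$ gives the weight $N^{2-2h}$ to genus $h$.

We say that family $j$ has *order* $d_j\ge1$ if
$$\sum_{m\ge2}g_{j,m}\xi^{m-2}=\frac{p_j(\xi)}{\tilde p_j(\xi)},\qquad \deg p_j\le d_j-2,\quad \deg\tilde p_j\le d_j-1,\quad \tilde p_j(0)=1, \tag{2.2}$$
for some polynomials $p_j,\tilde p_j$. A polynomial potential of degree $d_j$ is an example. Order 1 means that $g_{j,m}=0$ for $m\ge2$. We set
$$\chi=2-\sum_j\Big(1-\frac1{d_j}\Big).$$

### 2.2. Logarithmic potentials and the root lattice

Take disjoint sets $S_j$ with $d_j-1$ elements. The *logarithmic model* is given by $t=1$ and
$$g_{i,m}=-\sum_{a\in S_i}n_a\tau_a^m,\qquad g_{\pm,m}=\delta_{m,1}-\sum_{a\in S_\pm}n_a\tau_a^m . \tag{2.3}$$
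Each $a\in S_j$ inserts $\det(1-\tau_aM_j)^{n_a}$ in the integral, and $F\in\mathbb Q[N_i,n_a][[q,\tau_a]]$. Up to rescalings, these are the generic weights of orders $d_j$ (Sect. 5.3).

Put $\sigma_a=1$ for $a\in S_1\cup\dots\cup S_k$ and $\sigma_a=-1$ for $a\in S_+\cup S_-$. Define
$$\theta_0=q\,\partial_q,\qquad \theta_a=\sigma_a\tau_a\partial_{\tau_a}.$$
Order the set $I=\{0\}\cup\bigcup_jS_j$, with $0$ first. The letters $f,f'$ denote elements of $I$, and $a,b$ elements other than $0$. We write $a\prec b$ if $a<b$ and both lie in the same $S_j$.

Let $\Lambda$ be the lattice with basis $(e_f)_{f\in I}$ and symmetric form
$$(e_f,e_f)=2,\qquad (e_0,e_a)=1,\qquad (e_a,e_b)=1\ \text{ if }a\prec b,$$
with $(e_a,e_b)=0$ for different families. Its set of *roots* is
$$R=\Big\{\alpha=\sum_f\alpha_fe_f\in\Lambda:\ (\alpha,\alpha)=2\Big\}.$$

The form is positive definite on the hyperplane $\alpha_0=0$. Hence there are finitely many roots with any given $\alpha_0$. Those with $\alpha_0=0$ are $\pm e_a$, and $\pm(e_a-e_b)$ for $a\prec b$. The vector
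$$e_0-\sum_j\frac1{d_j}\sum_{a\in S_j}e_a \tag{2.4}$$
is orthogonal to this hyperplane and has square $\chi$. So $\Lambda$ is positive definite exactly when $\chi>0$.

In that case at most three orders exceed 1, and the possibilities are:

| orders | $(d,d',1)$ | $(d,2,2)$ | $(2,3,3)$ | $(2,3,4)$ | $(2,3,5)$ |
|---|---|---|---|---|---|
| $R$ | $A_{d+d'-1}$ | $D_{d+2}$ | $E_6$ | $E_7$ | $E_8$ |

Simple roots are $e_0$ and, for each $S_j=\{a_1,a_2,\dots\}$, the chain $-e_{a_1},\,e_{a_1}-e_{a_2},\dots$

### 2.3. The results

Put $n_0=N_1$, $u_i=N_i-N_1$ and $\mathbf n=\sum_fn_fe_f$. We regard $F$ as a function of $\mathbf n$ at fixed $u_i$. Thus a shift by $\alpha$ adds $\alpha_0$ to every $N_i$ and $\alpha_a$ to $n_a$. Define
$$\nabla_\alpha F=F(\mathbf n+\alpha)+F(\mathbf n-\alpha)-2F(\mathbf n),\qquad [x]_p=\prod_{|s|<|p|}(x+s)^{|p|-|s|},$$
so that $[x]_0=1$, $[x]_{\pm1}=x$ and $[x]_{\pm2}=x^2(x^2-1)$. To each root we attach the weight
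$$w_\alpha=-(-q)^{\alpha_0^2}\prod_{i=1}^k[N_i]_{\alpha_0}\prod_a\frac{[n_a]_{\alpha_a}}{(\sigma_a\tau_a)^{\alpha_a(\alpha_a+2\alpha_0)}}\prod_{a\prec b}\Big(\frac1{\tau_a}-\frac1{\tau_b}\Big)^{2\alpha_a\alpha_b}. \tag{2.5}$$

**Theorem 1.** *The free energy of the logarithmic model satisfies*
$$\boxed{\ \theta_f\theta_{f'}F=\frac12\sum_{\alpha\in R}\alpha_f\alpha_{f'}\,w_\alpha\big(e^{\nabla_\alpha F}-\delta_{\alpha_0,0}\big)\quad\text{for all }f,f'\in I\ } \tag{2.6}$$
*if and only if $\chi>0$.*

Write $F=\sum_{s\ge0}F_sq^s$. For $\chi>0$, the equation $f=f'=0$ gives
$$s^2F_s=[q^s]\sum_{\alpha\in R,\ \alpha_0>0}\alpha_0^2\,w_\alpha\,e^{\nabla_\alpha F}. \tag{2.7}$$
Every $w_\alpha$ here is divisible by $q$, so the right side involves only $F_0,\dots,F_{s-1}$. This is a closed recursion. Its initial term $F_0$ is a sum of $k$ one-matrix free energies, computed in [2].

**Theorem 2.** *Let $\chi>0$ and $q=1$. There is a non-zero polynomial $\Pi$ with rational coefficients, depending only on $k$ and the $d_j$, such that*
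$$\Pi(\partial_tF,\partial_t^2F,\dots,\partial_t^rF)=0$$
*for all complex $N_i$ and all complex weights $g_{j,m}$ of orders $d_j$.*

This concerns the sum over all genera. Bipartite maps of bounded face degree, as in [9], are the case of a single polynomial potential with $g_{\pm,m}=0$.

## 3. Reduction to a Gas

An *integer point* is a choice of integers $n_f\ge0$ and $0=u_1\le u_2\le\dots\le u_k$. These points are Zariski dense, so it suffices to test (2.6) on them. In this section we fix an integer point, allow any $\chi$, and work over the field $\mathbb F=\mathbb Q(\tau_a)((q))$. We write
$$c_a=1/\tau_a,\qquad G(n)=0!\,1!\cdots(n-1)!,\qquad \Delta(y)=\prod_{s<s'}(y_{s'}-y_s).$$

### 3.1. Character expansion

For a partition $\lambda$, let $H_\lambda$ be the product of its hook lengths, and let $(x)_\lambda$ be the product of $x+\text{content}$ over its boxes. We denote by $s_\lambda(g_j)$ the Schur function with power sums $g_{j,m}$. Standard formulas are taken from [20]. Put $\pi_j(\xi)=\prod_{a\in S_j}(1-\tau_a\xi)^{n_a}$ and
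$$\Phi_i(\lambda)=\frac{\mathbb E[s_\lambda(M_i)\det\pi_i(M_i)]}{\mathbb E[s_\lambda(M_i)]},\qquad \Phi_\pm(\lambda)=H_\lambda s_\lambda(g_\pm).$$
Then
$$Z=\sum_\lambda\frac{q^{|\lambda|}}{H_\lambda^2}\prod_{i=1}^k(N_i)_\lambda\prod_j\Phi_j(\lambda), \tag{3.1}$$
where $\lambda$ has at most $n_0$ rows.

To see this, expand the two cyclic potentials by Cauchy's formula. We have $s_\lambda(A_1\cdots A_k)={\rm Tr}(A_1^\lambda\cdots A_k^\lambda)$, where $A^\lambda$ is the image of $A$ under the Schur functor. The weight of $A_i$ is invariant under left and right unitary multiplication. Schur orthogonality therefore gives
$$\mathbb E\big[(A_i^\lambda)_{rs}\overline{(A_i^\mu)_{r's'}}\det\pi_i(M_i)\big]=\delta_{\lambda\mu}\delta_{rr'}\delta_{ss'}\frac{\mathbb E[s_\lambda(M_i)\det\pi_i(M_i)]}{s_\lambda(1^{N_i})\,s_\lambda(1^{N_{i+1}})}.$$
The sum over indices contributes $\prod_is_\lambda(1^{N_i})$. Now (3.1) follows from $s_\lambda(1^N)=(N)_\lambda/H_\lambda$ and $\mathbb E\,s_\lambda(M_i)=(N_i)_\lambda(N_{i+1})_\lambda/H_\lambda$.

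### 3.2. A duality for each family

Attach to each family the numbers
$$(\sigma,\gamma,u')=\begin{cases}\big(1,\ 1+\max(u_i,u_{i+1}),\ \min(u_i,u_{i+1})\big)&\text{if }j=i,\\ (-1,\ 0,\ 0)&\text{if }j=\pm .\end{cases}$$
Let $\nu=n_0+u'$, and $\ell_s=\lambda_s+n_0-s$ for $1\le s\le\nu$. The last $u'$ of these numbers are $-1,\dots,-u'$.

Define a linear bijection $U$, from polynomials in $\xi$ to polynomials in $y$, by
$$U(\xi^r)=\prod_{s=0}^{r-1}(y+\gamma+\sigma s).$$
It satisfies
$$y\,U\varphi=U\big((\xi-\gamma-\sigma\xi\partial_\xi)\varphi\big). \tag{3.2}$$
For both kinds of family,
$$\Phi_j(\lambda)=\frac{\det\big[U(\xi^{r-1}\pi_j)(\ell_s)\big]_{s,r\le\nu}}{\Delta(\ell_1,\dots,\ell_\nu)}. \tag{3.3}$$
For $j=i$, reduce to the $\nu=\min(N_i,N_{i+1})$ non-zero eigenvalues of $M_i$. Then use Andréief's identity and
$$\int_0^\infty\xi^{\ell+\gamma-1}\varphi(\xi)e^{-\xi}d\xi=(\ell+\gamma-1)!\,U\varphi(\ell).$$
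For $j=\pm$, use the Jacobi–Trudi formula and $[\xi^\ell]\,\varphi(\xi)e^\xi=U\varphi(\ell)/\ell!$. In both cases, divide by the same expression with $\pi_j=1$.

For $a\in S_j$, define a linear functional on polynomials in $y$ by $\mathcal E_a[U\varphi]=\varphi(c_a)$. Let $y^a$ be a list of $n_a$ variables, and let $\mathbf y$ be the concatenation of these lists over $a\in S_j$.

**Lemma 3.** *Apply $\mathcal E_a$ to every variable of $y^a$, for all $a\in S_j$, in the polynomial*
$$\prod_{a\in S_j}\frac{\Delta(y^a)}{n_a!}\ \Delta(\mathbf y)\prod_{y\in\mathbf y}\prod_{s\le\nu}(y-\ell_s).$$
*With products restricted to $S_j$, the result is*
$$\Phi_j(\lambda)\prod_aG(n_a)(-\sigma c_a)^{\binom{n_a}2}c_a^{\nu n_a}\prod_{a\prec b}(c_b-c_a)^{n_an_b}.$$

*Proof.* Let $p=\sum_an_a$ and $\tilde\pi=\prod_a(\xi-c_a)^{n_a}$. We have
$$\Delta(\mathbf y)\prod_{y,s}(y-\ell_s)=(-1)^{p\nu}\Delta(\mathbf y,\ell)/\Delta(\ell).$$
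Write $\Delta(\mathbf y,\ell)$ as the determinant of the monic polynomials $U\varphi$, where $\varphi$ runs through
$$1,\xi,\dots,\xi^{p-1},\ \tilde\pi,\xi\tilde\pi,\dots,\xi^{\nu-1}\tilde\pi .$$
By antisymmetry we may replace $\Delta(y^a)/n_a!$ by $\prod_s(y^a_s)^{s-1}$. The rows belonging to $a$ then become $\mathcal E_a[y^sU\varphi]$ for $0\le s<n_a$. By (3.2), this equals $(-\sigma c_a)^s\varphi^{(s)}(c_a)$ plus a combination of lower derivatives at $c_a$.

These rows vanish on multiples of $\tilde\pi$, so the matrix is block triangular. The first block is a confluent Vandermonde matrix, with determinant
$$\prod_aG(n_a)(-\sigma c_a)^{\binom{n_a}2}\prod_{a\prec b}(c_b-c_a)^{n_an_b}.$$
By (3.3), the second has determinant $\Delta(\ell)\Phi_j(\lambda)\prod_a(-c_a)^{\nu n_a}$. The two signs $(-1)^{p\nu}$ cancel. ∎

### 3.3. The partition function of the gas

Define the functionals
$$L_0[\varphi]=\sum_{\ell\ge0}\frac{q^\ell}{\ell!^2}\prod_{i=1}^k(\ell+u_i)!\ \varphi(\ell),\qquad L_a[\varphi]=\mathcal E_a\big[(y+1)\cdots(y+u')\varphi\big].$$
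They do not depend on $\mathbf n$. Take variables $y_1,y_2,\dots$ of species $f_1\le f_2\le\cdots$, with $n_f$ variables of species $f$. Put
$$\mathcal T_{\mathbf n}=\frac1{\prod_fn_f!}\Big(\bigotimes_pL_{f_p}\Big)\Big[\prod_{p<p'}(y_{p'}-y_p)^{(e_{f_p},e_{f_{p'}})}\Big]. \tag{3.4}$$
We set $\mathcal T_{\mathbf n}=0$ if some $n_f$ is negative.

**Proposition 4.** *At every integer point, $\mathcal T_{\mathbf n}=C_{\mathbf n}Z$, where*
$$C_{\mathbf n}=q^{\binom{n_0}2}\prod_i\frac{G(N_i)}{G(u_i)}\prod_aG(n_a)(-\sigma_ac_a)^{\binom{n_a}2}c_a^{(n_0+u'_a)n_a}\prod_{a\prec b}(c_b-c_a)^{n_an_b}.$$

*Proof.* In (3.1), substitute
$$H_\lambda^{-2}=\frac{\Delta(\ell_1,\dots,\ell_{n_0})^2}{\prod_{s\le n_0}\ell_s!^2},\qquad (N_i)_\lambda=\frac{G(u_i)}{G(N_i)}\prod_{s\le n_0}(\ell_s+u_i)!,$$
and $|\lambda|=\sum_{s\le n_0}\ell_s-\binom{n_0}2$. Apply Lemma 3 to each family. The numbers $\ell_1,\dots,\ell_{n_0}$ become the variables of species $0$. The factors $y-\ell_s$ with $s>n_0$ turn $\mathcal E_a$ into $L_a$. ∎

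### 3.4. Bilinear form of the equations

Put $\bar y_0=0$ and $\bar y_a=c_a-\gamma_a$. By (3.2) and the definition of $L_0$,
$$L_f[y\varphi]=(\theta_f+\bar y_f)L_f[\varphi]\qquad(\varphi\in\mathbb Q[y]). \tag{3.5}$$
For $\kappa\in\mathbb Q^I$, write $\theta_\kappa=\sum_f\kappa_f\theta_f$ and $\kappa\cdot\alpha=\sum_f\kappa_f\alpha_f$. Let $\mathcal T^{(s)}_{\mathbf n}$ be (3.4) with $(\sum_p\kappa_{f_p}y_p)^s$ inserted. By (3.5), the corresponding mean and variance are
$$\mathsf m_{\mathbf n}:=\frac{\mathcal T^{(1)}_{\mathbf n}}{\mathcal T_{\mathbf n}}=\theta_\kappa(F+\log C_{\mathbf n})+\sum_f\kappa_fn_f\bar y_f, \tag{3.6}$$
$$\mathsf v_{\mathbf n}:=\frac{\mathcal T^{(2)}_{\mathbf n}}{\mathcal T_{\mathbf n}}-\mathsf m_{\mathbf n}^2=\theta_\kappa\mathsf m_{\mathbf n}=\theta_\kappa^2F+\frac12\sum_{\alpha\in R,\ \alpha_0=0}(\kappa\cdot\alpha)^2w_\alpha . \tag{3.7}$$
The last equality uses $w_{e_a}=-\sigma_an_ac_a$ and $w_{e_a-e_b}=-n_an_bc_ac_b/(c_a-c_b)^2$.

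Define the bimultiplicative sign
$$\varepsilon(\alpha,\beta)=(-1)^{\sum_{f<f'}(e_f,e_{f'})\alpha_f\beta_{f'}}.$$
Then $\varepsilon(\alpha,\beta)\varepsilon(\beta,\alpha)=(-1)^{(\alpha,\beta)}$. For a root, $\varepsilon(\alpha,\alpha)=-(-1)^{\sum_f\alpha_f}$. Since $G(n+p)G(n-p)=[n]_pG(n)^2$, Proposition 4 gives
$$\varepsilon(\alpha,\alpha)\,\mathcal T_{\mathbf n+\alpha}\mathcal T_{\mathbf n-\alpha}=w_\alpha\,e^{\nabla_\alpha F}\,\mathcal T_{\mathbf n}^2 .$$
If $n_f<|\alpha_f|$ for some $f$, both sides vanish. Hence (2.6) is equivalent to the validity of
$$\mathcal T^{(2)}_{\mathbf n}\mathcal T_{\mathbf n}-\big(\mathcal T^{(1)}_{\mathbf n}\big)^2=\frac12\sum_{\alpha\in R}\varepsilon(\alpha,\alpha)(\kappa\cdot\alpha)^2\,\mathcal T_{\mathbf n+\alpha}\mathcal T_{\mathbf n-\alpha} \tag{3.8}$$
for all $\kappa$, at all integer points.

## 4. Vertex Operator Solution

We assume $\chi>0$ until Sect. 4.4.

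### 4.1. The basic representation

Let $\mathfrak h=\Lambda\otimes\mathbb F$. We identify $\kappa$ with the element of $\mathfrak h$ such that $(\kappa,\alpha)=\kappa\cdot\alpha$. The twisted group algebra $\mathbb F_\varepsilon[\Lambda]$ has basis $\omega_\alpha$ and product $\omega_\alpha\omega_\beta=\varepsilon(\alpha,\beta)\omega_{\alpha+\beta}$. Put
$$V={\rm Sym}\Big(\bigoplus_{m>0}\mathfrak h(-m)\Big)\otimes\mathbb F_\varepsilon[\Lambda],\qquad |0\rangle=\omega_0 .$$
For $m>0$, the operator $\kappa(-m)$ is multiplication, and $\kappa(m)$ is the derivation with $[\kappa(m),\kappa'(-m')]=m\delta_{mm'}(\kappa,\kappa')$. The operator $\kappa(0)$ multiplies $\omega_\beta$ by $(\kappa,\beta)$.

The grading operator $D$ gives degree $m$ to $\mathfrak h(-m)$ and degree $(\beta,\beta)/2$ to $\omega_\beta$. Its eigenspaces $V_s$ are finite dimensional, and $V_0=\mathbb F|0\rangle$. Let $\hat V=\prod_sV_s$. For $\alpha\in R$, set
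$$\Gamma_\alpha(y)=e^{\sum_{m>0}\alpha(-m)y^m/m}\,e^{-\sum_{m>0}\alpha(m)y^{-m}/m}\,\omega_\alpha\,y^{\alpha(0)}=\sum_mE_\alpha(m)y^{-m-1}.$$

We use the Frenkel–Kac theorem [21] in the following form. The space $\mathfrak g=\mathfrak h\oplus\bigoplus_{\alpha\in R}\mathbb FE_\alpha$ is the split semisimple Lie algebra with root system $R$. It has an invariant form extending that of $\mathfrak h$, with $(E_\alpha,E_{-\alpha})=\varepsilon(\alpha,\alpha)$. For $X,Y\in\mathfrak g$,
$$[X(m),Y(m')]=[X,Y](m+m')+m\,\delta_{m+m',0}(X,Y). \tag{4.1}$$
Moreover $[D,X(m)]=-mX(m)$, $X(m)|0\rangle=0$ for $m\ge0$, and $E_\alpha(-1)|0\rangle=\omega_\alpha$.

Since $(e_f,e_{f'})\ge0$, the operators $E_{e_f}(m)$ all commute. Consider the vector
$$v=\exp\Big(\sum_f\sum_{s\ge0}L_f[y^s]\,E_{e_f}(-s-1)\Big)|0\rangle\in\hat V .$$
Normal ordering and our choice of $\varepsilon$ give
$$\cdots\Gamma_{e_{f_2}}(y_2)\Gamma_{e_{f_1}}(y_1)|0\rangle=\prod_{p<p'}(y_{p'}-y_p)^{(e_{f_p},e_{f_{p'}})}\ e^{\sum_p\sum_{m>0}e_{f_p}(-m)y_p^m/m}\,\omega_{\mathbf n}.$$
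This contains no negative power of any $y_p$, and $\kappa(1)$ multiplies it by $\sum_p\kappa_{f_p}y_p$. Applying the functionals, we obtain
$$\mathcal T^{(s)}_{\mathbf n}=\text{coefficient of }\omega_{\mathbf n}\text{ in }\kappa(1)^sv. \tag{4.2}$$

### 4.2. The orbit of the vacuum

Let $Y_r,Y^r$ be dual bases of $\mathfrak g$. Following [16,17], put
$$\Omega=\sum_{m\in\mathbb Z}\sum_rY_r(m)\otimes Y^r(-m)-D\otimes1-1\otimes D .$$
This operator preserves the total degree and kills $|0\rangle\otimes|0\rangle$. By (4.1), it commutes with every $X(m)\otimes1+1\otimes X(m)$. Therefore $\Omega(v\otimes v)=0$.

Let $T$ be right multiplication by $\omega_{\mathbf n}^{-1}$. Conjugation by $T$ acts as
$$E_\alpha(m)\mapsto E_\alpha\big(m+(\alpha,\mathbf n)\big),\qquad \kappa(m)\mapsto\kappa(m)+\delta_{m,0}(\kappa,\mathbf n),$$
$$D\mapsto D+\mathbf n(0)+\tfrac12(\mathbf n,\mathbf n).$$
These substitutions leave $\Omega$ unchanged. By Proposition 4, $\mathcal T_{\mathbf n}\neq0$. So $\tilde v=Tv/\mathcal T_{\mathbf n}$ satisfies $\Omega(\tilde v\otimes\tilde v)=0$, and its part of degree zero is $|0\rangle$.

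**Lemma 5.** *There exist $X_1,X_2,\ldots\in\mathfrak g$ with $\tilde v=e^{X_1(-1)}e^{X_2(-2)}\cdots|0\rangle$.*

*Proof.* Suppose that $v'=|0\rangle+v'_s+(\text{higher degrees})$, with $s\ge1$, satisfies $\Omega(v'\otimes v')=0$. The component of this equation in $V_0\otimes V_s$ reads
$$s\,|0\rangle\otimes v'_s=\sum_rY_r(s)v'_s\otimes Y^r(-s)|0\rangle .$$
So $v'_s=X_s(-s)|0\rangle$ for some $X_s\in\mathfrak g$. The vector $e^{-X_s(-s)}v'$ satisfies the same hypothesis with $s+1$ in place of $s$. Start from $\tilde v$ and iterate. ∎

### 4.3. The Toda system

By (4.1), for $X\in\mathfrak g$,
$$\kappa(1)X(-1)|0\rangle=(\kappa,X)|0\rangle,\qquad \kappa(1)X(-2)|0\rangle=[\kappa,X](-1)|0\rangle,$$
$$\kappa(1)X(-1)^2|0\rangle=\big([[\kappa,X],X]+2(\kappa,X)X\big)(-1)|0\rangle .$$
The parts of $\tilde v$ of degrees one and two are $X_1(-1)|0\rangle$ and $\big(\frac12X_1(-1)^2+X_2(-2)\big)|0\rangle$. Also, $T$ commutes with $\kappa(1)$. So (4.2) and the invariance of the form give
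$$\mathsf m_{\mathbf n}=(\kappa,X_1),\qquad \mathsf v_{\mathbf n}=-\tfrac12\big([\kappa,X_1],[\kappa,X_1]\big). \tag{4.3}$$

Since $T\omega_{\mathbf n+\alpha}=\varepsilon(\alpha,\mathbf n)\omega_\alpha$, the coefficient of $E_\alpha$ in $X_1$ is $\varepsilon(\alpha,\mathbf n)\mathcal T_{\mathbf n+\alpha}/\mathcal T_{\mathbf n}$. Substituting this in the second formula of (4.3) gives (3.8). This proves (2.6) for $\chi>0$.

### 4.4. Failure for the other orders

Let $\chi\le0$ and suppose that (2.6) holds. Setting $n_a=0$ removes $a$ from the model and kills every $w_\alpha$ with $\alpha_a\ne0$. In this way we can lower the non-trivial orders to $(2,2,2,2)$, $(3,3,3)$, $(2,4,4)$ or $(2,3,6)$. We may thus assume $\chi=0$.

The radical of $\Lambda$ is then $\mathbb Z\delta$, where $\delta$ is a positive multiple of (2.4). Write $\Lambda=\bar\Lambda\oplus\mathbb Z\delta$. The lattice $\bar\Lambda$ is a positive definite root lattice, and $\omega_\delta$ is central in the twisted group algebra.

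We may therefore repeat Sects. 4.1–4.3 for $\bar\Lambda$, over the field $\mathbb F(\omega_\delta)$. Each $\Gamma_{e_f}$ is now a scalar multiple of the current of a root of $\bar\Lambda$, and $\kappa$ must satisfy $\kappa\cdot\delta=0$. The vacuum coefficient of $Tv$ becomes
$$\sum_m\varepsilon(m\delta,\mathbf n)\,\mathcal T_{\mathbf n+m\delta}\,\omega_{m\delta}.$$
It is non-zero, and the sum is finite because $\delta$ has entries of both signs. The other coefficients are summed over classes modulo $\delta$ in the same way.

Multiply the variance formula (4.3) by the square of the vacuum coefficient, and take the constant term in $\omega_\delta$. This gives the correct replacement for (3.8):
$$\sum_m\varepsilon(m\delta,m\delta)\Big(\mathcal T^{(2)}_{\mathbf n+m\delta}\mathcal T_{\mathbf n-m\delta}-\mathcal T^{(1)}_{\mathbf n+m\delta}\mathcal T^{(1)}_{\mathbf n-m\delta}\Big)=\frac12\sum_{\alpha\in R}\varepsilon(\alpha,\alpha)(\kappa\cdot\alpha)^2\,\mathcal T_{\mathbf n+\alpha}\mathcal T_{\mathbf n-\alpha}. \tag{4.4}$$

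Choose $n_f=|\delta_f|$, so that only $m=0,\pm1$ contribute. By (3.8), the terms $m=\pm1$ must add up to zero. This means
$$\mathsf v_{\mathbf n+\delta}+\mathsf v_{\mathbf n-\delta}+(\mathsf m_{\mathbf n+\delta}-\mathsf m_{\mathbf n-\delta})^2=0 .$$
Set $q=0$, replace each $\tau_a$ by $s\tau_a$, and let $s\to0$. By (3.7), the variances are $O(1/s)$. By (3.6), the difference of the means is
$$\frac2s\sum_a\frac{\kappa_a\delta_a}{\tau_a}+O(1).$$
All entries of $\delta$ are non-zero, so this sum is non-zero for any $\kappa\ne0$ with $\kappa\cdot\delta=0$. Its square cannot be cancelled. This contradiction completes the proof of Theorem 1. ∎

## 5. Differential Equations in All Genera

We now prove Theorem 2, so $\chi>0$. The difficulty is to obtain a single equation valid for all matrix sizes.

### 5.1. A linear difference system

Fix an integer point. The functionals satisfy
$$L_f[y\,\varphi(y-1)]=L_f[r_f(y)\varphi(y)], \tag{5.1}$$
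where
$$r_0=q\prod_{i=2}^k(y+1+u_i),\qquad r_a=\begin{cases}\tau_a(y+1+u_i)(y+1+u_{i+1})&\text{if }a\in S_i,\\ c_a&\text{if }a\in S_\pm .\end{cases}$$
For $L_0$, shift the summation index. For $a\in S_i$, use $\mathcal E_a[(y+\gamma)\varphi(y+1)]=c_a\mathcal E_a[\varphi]$. For $a\in S_\pm$, use $\mathcal E_a[y\varphi(y-1)]=c_a\mathcal E_a[\varphi]$. The last two identities are immediate on the basis $U(\xi^r)$.

Put $W_f(z)=\sum_sL_f[y^s]z^{-s-1}$ and $W=\sum_fW_fE_{e_f}$. By (5.1) and (3.5),
$$(z+1)W_f(z+1)-r_f(z)W_f(z)\in\mathbb F[z],\qquad \theta_fW_f=(z-\bar y_f)W_f-L_f[1]. \tag{5.2}$$
With the $X_s$ of Lemma 5, define two series with values in ${\rm End}\,\mathfrak g$:
$$\Psi(z)=\cdots e^{-{\rm ad}X_2/z^2}e^{-{\rm ad}X_1/z},\qquad \mathcal P(z)=\Psi(z)\,z^{{\rm ad}\,\mathbf n}\,e^{{\rm ad}W(z)}.$$

*Both $\mathcal P$ and $\mathcal P^{-1}$ are polynomials in $z$.* Indeed, let $Xz^m$ act on $\hat V$ as $X(m)$. An element of $\mathfrak g((z^{-1}))$ preserves the vacuum line exactly when it lies in $\mathfrak g[z]$. By Lemma 5, the invertible operator $\cdots e^{-X_2(-2)}e^{-X_1(-1)}Te^W$ preserves that line. Conjugation by this operator acts on $\mathfrak g((z^{-1}))$, modulo scalar operators, as $\mathcal P$. Hence $\mathcal P\,\mathfrak g[z]=\mathfrak g[z]$.

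We draw two consequences. First, let $\varpi_f\in\mathfrak h$ be the basis dual to the $e_f$. Then
$$(\theta_f\Psi)\Psi^{-1}=(\theta_f\mathcal P)\mathcal P^{-1}-(\theta_fW_f)\,\mathcal P\,{\rm ad}E_{e_f}\,\mathcal P^{-1},$$
$$\Psi\,{\rm ad}\varpi_f\,\Psi^{-1}=\mathcal P\,{\rm ad}(\varpi_f+W_fE_{e_f})\,\mathcal P^{-1}.$$
By (5.2), the first expression plus $z-\bar y_f$ times the second is a polynomial. The first is $O(1/z)$, so
$$\theta_f\Psi=-\big[(z-\bar y_f)\Psi\,{\rm ad}\varpi_f\,\Psi^{-1}\big]_{<0}\,\Psi , \tag{5.3}$$
where $[\ ]_{<0}$ keeps the negative powers of $z$. Together with (3.6) and (4.3), this expresses every $\theta$-derivative of $F$ of positive order as a polynomial in the coefficients of $\Psi$. The polynomial has coefficients in $\mathbb Q(q,\tau_a)[N_i,n_a]$ and is the same at all integer points.

Second, let $\rho(z)$ be the automorphism of $\mathfrak g$ which fixes $\mathfrak h$ and multiplies $E_\alpha$ by $\prod_f\big(r_f(z)/(z+1)\big)^{\alpha_f}$. Define $\mathcal A(z)$ by
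$$\Psi(z+1)\,(1+1/z)^{{\rm ad}\,\mathbf n}\rho(z)=\mathcal A(z)\Psi(z). \tag{5.4}$$
Since the $E_{e_f}$ commute,
$$\mathcal A(z)=\mathcal P(z+1)\,e^{-{\rm ad}(W(z+1)-\rho(z)W(z))}\,\rho(z)\,\mathcal P(z)^{-1}.$$
The exponent is nilpotent, and by (5.2) it has denominator $z+1$. Hence there is an integer $J$, depending only on $k$ and the $d_j$, such that
$$\prod_{i=1}^k(z+1+u_i)^J\,\mathcal A(z) \tag{5.5}$$
is a polynomial. Since $\Psi=1+O(1/z)$, equation (5.4) bounds its degree independently of the integer point.

### 5.2. Passage to indeterminate sizes

Let $\mathcal R$ be the ring of formal series generated over $\mathbb Q$ by the indeterminates $N_i,n_a,q,\tau_a$ and all $\theta$-derivatives of $F$ of positive order.

**Lemma 6.** *The ring $\mathcal R$ has finite transcendence degree over $\mathbb Q$.*

*Proof.* By Zariski density, there is an ultrafilter on the set of integer points which contains the complement of every hypersurface. Let $\mathbb F^*$ be the corresponding ultrapower of $\mathbb F$. It is a field.

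Evaluation at the integer points embeds $\mathcal R$ in $\mathbb F^*$. Indeed, a non-zero series has a non-zero polynomial coefficient, and so vanishes only within a hypersurface.

Taken coefficient by coefficient, the series $\Psi$ define a series over $\mathbb F^*$. It satisfies (5.4). The uniform bounds ensure that (5.5) is still a polynomial. Let $K\subset\mathbb F^*$ be the field generated by its finitely many coefficients and by $N_i,n_a,q,\tau_a$.

Now regard (5.4) as a linear difference system over $K((z^{-1}))$. The only shift-invariant elements of this field are the constants. So solutions which are independent over $K$ are independent over $K((z^{-1}))$, as one sees by shifting a minimal relation. The solution space thus has dimension at most $(\dim\mathfrak g)^2$ over $K$.

Let $\mathcal U\subset\mathbb F^*$ be the $K$-span of all entries of all coefficients of $\Psi$. Applying a $K$-linear form on $\mathcal U$ to $\Psi$ gives a solution, and distinct forms give distinct solutions. Hence $\mathcal U$ is finite dimensional, and the field $K(\mathcal U)$ is finitely generated. It contains $\mathcal R$, by the statement following (5.3). ∎

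### 5.3. General weights

Restore $t$, set $q=1$, and take
$$g_{i,m}=\zeta_i\delta_{m,1}-\sum_{a\in S_i}n_a\tau_a^m,\qquad g_{\pm,m}=\zeta_\pm^m\Big(\delta_{m,1}-\sum_{a\in S_\pm}n_a\tau_a^m\Big). \tag{5.6}$$
The term $\zeta_i$ changes the variance of $A_i$ to $t_i=t/(1-t\zeta_i)$. Only terms of equal degree in $M_+$ and $M_-$ contribute to $Z$. So the free energy is $-\sum_iN_iN_{i+1}\log(1-t\zeta_i)$ plus that of the logarithmic model, after the substitution
$$q\mapsto\zeta_+\zeta_-t_1\cdots t_k,\qquad \tau_a\mapsto t_i\tau_a\quad(a\in S_i).$$

All its $t$-derivatives of positive order lie in the field generated by $t$, the parameters, and a homomorphic image of $\mathcal R$. By Lemma 6, this field has finite transcendence degree over $\mathbb Q$. This gives a relation $\Pi=0$ with rational coefficients.

By partial fractions, the weights (5.6) are Zariski dense in the space of parameters $(g_{j,1},p_j,\tilde p_j)$ of (2.2). Each coefficient in $t$ of the relation is a polynomial in these parameters and the $N_i$. It therefore vanishes identically, and Theorem 2 is proved. ∎

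## 6. Applications to Colored Graphs and Hard Objects

### 6.1. The one-matrix recursions

Suppose that only $S_1$ is non-empty. The roots with $\alpha_0>0$ are $e_0$ and the $e_0-e_a$. Take $f=0$ in (2.6) and sum over $f'$. Only $\pm e_0$ contribute. With $\vartheta=\sum_mmg_{1,m}\partial/\partial g_{1,m}$, we get
$$\theta_0(\theta_0+\vartheta)F=qN_1\cdots N_k\,e^{\nabla_{e_0}F}. \tag{6.1}$$
This holds for arbitrary $g_{1,m}$. Indeed, any finite number of the weights (2.3) are algebraically independent once $d_1$ is large.

By the orthogonality relation of Sect. 3.1 and a rescaling of $A_1$, we have $F_1=N_3\cdots N_k(N_1N_2+\vartheta F_0)$. The coefficient of $q$ in (6.1) is therefore
$$e^{\nabla_{e_0}F_0}=1+\frac{\vartheta(\vartheta+1)F_0}{N_1N_2}.$$
On $F_0$ the operator $\vartheta$ counts edges, so $\vartheta(\vartheta+1)$ is $\partial_tt^2\partial_t$. This is the main recursion of [2, Sect. 4.1].

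Now take $S_1=\{a\}$, $n_a=-P$ and $q=0$. Then $F_0$ counts tricolored triangulations with vertex weights $N_1,N_2,P$. The equation $f=f'=a$ reads
$$e^{\nabla_{e_a}F_0}=1+\frac{\tau_a}P\,\theta_a^2F_0 ,$$
which is the recursion of [3]. The two recursions compared in [2, Sect. 5.2] thus come from a single system.

### 6.2. Arbitrary potentials

The infinite series $A$ and $D$ allow weights with no rationality condition. Select three families, and let all other $S_j$ be empty.

For a selected family $j$, let $\mu_j$ be the linear functional with moments
$$\mu_j[\xi^{m-1}]=\begin{cases}\delta_{m,1}-g_{j,m}&\text{if }1\le j\le k,\\ g_{j,m}&\text{if }j=\pm .\end{cases}$$
Let $\mathsf S_j(\xi)$ act on a product of two series by adding $\xi^m$ to each $g_{j,m}$ in the first factor and subtracting it in the second. Put
$$B^{(p)}_j=\frac1{p!}\,\mu_j^{\otimes p}\big[\Delta(\xi_1,\dots,\xi_p)^2\,\mathsf S_j(\xi_1)\cdots\mathsf S_j(\xi_p)\big].$$
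Write $Z_p$ for $Z$ with every $N_i$ increased by $p$.

**Corollary 7.** *Let $t=1$. Suppose that either two selected families are arbitrary and the third is of the form (2.3) with order 1, or one is arbitrary and the other two are of the form (2.3) with order 2. Then*
$$Z\,\theta_0^2Z-(\theta_0Z)^2=\sum_{p=1}^2(-1)^{p-1}p^2q^{p^2}\prod_{i=1}^k[N_i]_p\ \Big(\prod_{j\ \rm selected}B_j^{(p)}\Big)\,Z_p\cdot Z_{-p}.$$

*Proof.* Start with the logarithmic model. For $\alpha_0>0$, attach to family $j$ the $d_j$ integers $-\alpha_a$ $(a\in S_j)$ and $\alpha_0+\sum_{a\in S_j}\alpha_a$. They add up to $\alpha_0$. The sum of their squares over the three families is $(\alpha,\alpha)+\alpha_0^2$.

Each family contributes at least $\max(\alpha_0,\alpha_0^2/d_j)$ to this sum. For orders $(d,d',1)$ or $(d,2,2)$, a root therefore has $\alpha_0=p\in\{1,2\}$. Since $p^2+2=3p$, the roots are exactly the vectors for which all these integers are 0 or 1.

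For the weights (2.3), $\mu_j$ is the measure with mass 1 at $0$ and mass $\sigma_an_a\tau_a$ at $\tau_a$. A root is a choice of $p$ distinct atoms in each family. By (2.5), each family contributes to $w_\alpha$ the product of the chosen masses times $\Delta^2$ of their positions. This gives the formula.

Each coefficient of the formula involves finitely many $g_{j,m}$. Letting the unrestricted orders grow gives arbitrary weights, as in Sect. 6.1. ∎

### 6.3. Hard hexagons

Consider tricolored triangulations in which some pairwise non-adjacent vertices are occupied. We use the following weights:

- $N_i$ per empty vertex of color $i$;
- $P_i$ per occupied vertex of color $i+2$;
- $q$ per clockwise triangle with no particle, and $\tau$ per clockwise triangle with one.

Erasing an occupied vertex of color $i+2$ and degree $2m$ leaves a face $(i,i+1)^m$ of weight $P_i\tau^m$. This is the model of [2, Sect. 6.2], where $q=\tau$. In our notation it has $k=3$, $S_i=\{i\}$, $n_i=-P_i$ and empty $S_\pm$, so its type is $D_4$.

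For $S\subseteq\{1,2,3\}$, let $\nabla_{p,S}$ be the second difference for the shift which adds $p$ to all $N_i$ and $1$ to the $P_i$ with $i\in S$. The nine roots with $\alpha_0>0$ give
$$\begin{aligned}(q\partial_q)^2F={}&qN_1N_2N_3\sum_{S\subseteq\{1,2,3\}}\Big(\prod_{i\in S}(-\tau P_i)\Big)e^{\nabla_{1,S}F}\\&+4q^4\tau^9\Big(\prod_{i=1}^3P_iN_i^2(N_i^2-1)\Big)e^{\nabla_{2,\{1,2,3\}}F}.\end{aligned} \tag{6.2}$$

At $P_i=0$ the initial term vanishes, and (6.2) computes the series $F^\circ(q;N_1,N_2,N_3)$ of plain tricolored triangulations. In general the initial term is $\sum_iF^\circ(\tau;N_i,N_{i+1},P_i)$. So (6.2) determines the number of configurations of every size and genus.

### 6.4. Three sets of vertex degrees

The proof of (2.6) uses only the sum (3.1) and the determinants (3.3). It is unchanged if we allow more families of the kind $\pm$.

Take three such families and no other. Replace $q$ by $q/(N_1\cdots N_k)$ and let all $N_i\to\infty$. Then (3.1) becomes
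$$Z=\sum_\lambda q^{|\lambda|}H_\lambda\,s_\lambda(g)\,s_\lambda(g')\,s_\lambda(g'').$$
By Frobenius' formula, its logarithm counts tricolored triangulations with weights $g_m,g'_m,g''_m$ for the vertices of degree $2m$ of the three colors. Suppose these weights have the second form in (2.3), with orders obeying $1/d+1/d'+1/d''>1$. Then (2.6) holds with all $\sigma_a=-1$ and the factors $[N_i]_{\alpha_0}$ erased.

As a check on the highest root, take orders $(2,2,2)$ and extract the coefficient of $q^4\prod_an_a\tau_a^3$. There are $4!$ transitive triples of 3-cycles on four letters with product 1, so the left side of (2.7) is $-16$. The roots $e_0-\sum_{a\in S}e_a$ contribute $-6,-6,-8$ for $|S|=1,2,3$. The highest root supplies the missing $+4$.

### 6.5. Planar limit and open questions

In the logarithmic model with $\chi>0$, put $N_i=Nx_i$, $n_a=N\nu_a$, $q\to N^{2-k}q$ and $\tau_a\to\tau_a/N$. Then $F=\sum_hN^{2-2h}F^{(h)}$, and each $w_\alpha$ has degree $(\alpha,\alpha)=2$ in $N$. The planar free energy therefore obeys (2.6) with
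$$[x]_p\to x^{p^2},\qquad \nabla_\alpha\to\Big(\alpha_0\sum_i\partial_{x_i}+\sum_a\alpha_a\partial_{\nu_a}\Big)^2 .$$

We have not studied the singularities of these equations, and our proof of Theorem 2 does not exhibit $\Pi$. We do not know whether Theorem 2 fails for $\chi\le0$, or whether (4.4) has an analogue for $\chi<0$.
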